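\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}

\title{An Exchange Proof that Alternation Maximizes\\
Expected Borda Welfare under Full Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items can be shared by letting agents pick their favourite
remaining item in a prescribed order. Kalinowski, Narodytska and Walsh showed
that for two agents with additive Borda utilities and independent, uniformly
random preferences, alternation is the order with the highest expected
utilitarian social welfare. We give a short, self-contained proof that applies
one elementary inequality twice. The proof works for any number of agents, and
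shows that the optimal order is unique up to renaming them. With an additional
lemma, we show that alternation is also optimal in this model when Borda scores
are replaced by any non-increasing convex scoring function.
\end{abstract}

\section{Introduction}

Taking turns is an easy way to divide indivisible items. The only design choice
is the policy, which says who picks at each step. \citet{BL} proposed comparing
policies by their expected social welfare when utilities are additive, agents
pick sincerely, and preference orders are independent and uniformly random. We
work in this model throughout. They conjectured that the alternating policy is
best for the utilitarian social welfare with Borda utilities, and \citet{KNW}
proved this for two agents. Their proof, the only earlier one we know of,
computes the utilities under alternation in closed form and follows the
deviations from these values through a tree of policies. It needs a
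strengthened induction hypothesis, four technical lemmas and estimates in four
separate cases.

We give a proof that needs no estimates and never computes the welfare of the
alternating policy. An agent's expected Borda utility is proportional to
$x_1+x_1x_2+x_1x_2x_3+\cdots$, where $x_h$ is a weight attached to her $h$th
turn. If two agents do not alternate with each other, one of two explicit
exchanges of their turns raises the sum of these expressions. The whole argument
is in Sections~\ref{sec:expect} and~\ref{sec:opt}. As it only looks at two
agents at a time, it covers any number of agents, a case left open by
\citet{KNW} and still listed as open by \citet{Walsh}. In
Section~\ref{sec:convex} we use the same exchanges to prove the conjecture of
\citet{KNW} that alternation is optimal for convex (non-increasing) scoring
functions.

\section{Notation}

There are $p\geq 1$ items and $n\geq 2$ agents, each with a strict preference
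order on the items. Under \emph{full independence}, these orders are independent
and each is uniform among the $p!$ possibilities. A scoring function $g$, common
to all agents, gives utility $g(k)$ to the item an agent ranks $k$th, and
utilities add up over items. We call $p+1-k$ the \emph{Borda value} of this
item. Borda utilities are given by $g(k)=p+1-k$.

A \emph{policy} is a sequence $\pi_1\ldots\pi_p$ of agents. At step $t$, agent
$\pi_t$ takes the remaining item that she ranks highest. The \emph{alternating
policy} consists of the first $p$ terms of $12\ldots n12\ldots n\ldots$. The
expected utilitarian social welfare, or \emph{welfare} for short, is the sum of
the agents' expected utilities.

The turn at which $k$ items are left has \emph{weight} $k/(k+1)$. Weights lie
strictly between $0$ and $1$, and decrease strictly from one turn to the next.
An agent's \emph{weight sequence} $x=(x_1,x_2,\ldots)$ lists the weights of her
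turns in order, followed by zeros. Choosing a policy is thus the same as
distributing the $p$ weights among the agents. For a sequence with finitely many
non-zero terms, let
\[
V(x)=x_1+x_1x_2+x_1x_2x_3+\cdots .
\]
We write $x\vee y$ and $x\wedge y$ for the termwise maximum and minimum, and
$x\geq y$ if $x_h\geq y_h$ for all $h$. The sequence $(1,y_1,y_2,\ldots)$ is
denoted by $(1,y)$. Note that $V(1,y)=1+V(y)$.

\section{Computing the Expected Utilities}\label{sec:expect}

\citet[Lemma~1]{KNW} compute expected Borda utilities by a recursion on the
number of items. The formula below is the solution of their recursion. We derive
it directly, by following the picks of one agent.

\begin{lemma}\label{lem:value}
Suppose full independence, and consider an agent who picks when
$k_1>k_2>\cdots$ items are left. Let $Q_h$ be the Borda value of her $h$th pick,
and let $Q_0=p+1$. Given $Q_0,\ldots,Q_{h-1}$, the value $Q_h$ is distributed as
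the maximum of a uniformly random $k_h$-subset of $\{1,\ldots,Q_{h-1}-1\}$. If
$x$ is her weight sequence, her expected Borda utility is $(p+1)V(x)$.
\end{lemma}

\begin{proof}
Fix her preference order, and name each item by its Borda value for her. Let $S$
be the set of $k_h$ items left at her $h$th turn. She always takes the largest
item left, so $Q_h=\max S$ and $S\subseteq\{1,\ldots,Q_{h-1}-1\}$.

Condition on $Q_0,\ldots,Q_{h-1}$. Take any permutation $\sigma$ of the items
that moves only items below $Q_{h-1}$, and apply it to the orders of all the
other agents. The new profile is as likely as the old one. Step by step, each
pick before her $h$th turn is replaced by its image under $\sigma$. For the
other agents this holds because their orders and the remaining items are
relabelled together. For her it holds because her earlier picks are at least
$Q_{h-1}$, so they are fixed by $\sigma$ and are still the largest available.
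Hence $Q_0,\ldots,Q_{h-1}$ are unchanged while $S$ becomes $\sigma(S)$. It
follows that $S$ is conditionally uniform.

The maximum of a uniformly random $k$-subset of $\{1,\ldots,N-1\}$ has mean
\[
\frac{1}{\binom{N-1}{k}}\sum_{q=k}^{N-1}q\binom{q-1}{k-1}
=\frac{k\binom{N}{k+1}}{\binom{N-1}{k}}=\frac{k}{k+1}\,N .
\]
So $\E(Q_h)=x_h\E(Q_{h-1})=(p+1)x_1\cdots x_h$, and it remains to sum over $h$.
\end{proof}

\begin{example}
Under the policy $121212$, the weight sequences are
$(\frac67,\frac45,\frac23)$ and $(\frac56,\frac34,\frac12)$, omitting zeros. The
expected Borda utilities are $7(\frac67+\frac{24}{35}+\frac{16}{35})=14$ and
$7(\frac56+\frac58+\frac5{16})\approx 12.40$.
\end{example}

\section{Optimality of the Alternating Policy}\label{sec:opt}

For $n=2$, the first assertion below is Theorem~1 of \citet{KNW}.

\begin{theorem}\label{thm:borda}
With Borda utilities and full independence, the alternating policy maximizes the
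expected utilitarian social welfare for every number of agents and items. Up to
renaming the agents, no other policy does so.
\end{theorem}

We first show that $V$ favours moving the larger terms of two sequences into the
same sequence. We then apply this to the turns of two agents, once as they stand
and once shifted by one position.

\paragraph{An inequality.}
Term by term, the next lemma is a special case of the classical rearrangement
inequality for sums of products \citep{Ruderman,Lorentz}. We include the proof
as we need to know when it is strict.

\begin{lemma}\label{lem:ineq}
Let $x$ and $y$ be non-increasing, non-negative sequences with finitely many
non-zero terms. Then
\[
V(x\vee y)+V(x\wedge y)\geq V(x)+V(y),
\]
and the inequality is strict unless $x\geq y$ or $y\geq x$.
\end{lemma}

\begin{proof}
Fix $h$, and let $A$, $B$, $M$ and $L$ be the products of the first $h$ terms of
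$x$, $y$, $x\vee y$ and $x\wedge y$. Then $ML=AB$ and $M\geq\max\{A,B\}$, so
\[
M(M+L-A-B)=(M-A)(M-B)\geq 0 .
\]
Hence $M+L\geq A+B$ (if $M=0$, all four products vanish). Summing over $h$ gives
the inequality. If $x_i>y_i$ and $x_j<y_j$, take $h=\max\{i,j\}$. The first $h$
terms of $x\vee y$ are then positive, so $M>A$ and $M>B$, and therefore
$M+L>A+B$.
\end{proof}

\paragraph{Two exchanges.}
Consider two agents with weight sequences $x$ and $y$, where $x_1>y_1$. We can
replace these sequences by
\begin{enumerate}
\item[(i)] $x\vee y$ and $x\wedge y$, or
\item[(ii)] $x\wedge(1,y)$ and $z$, where $z$ is defined by $x\vee(1,y)=(1,z)$.
\end{enumerate}
In both cases the new sequences are non-increasing, and between them they
contain the same weights as before. So they define a policy in which all other
agents keep their turns.

\begin{proof}[Proof of Theorem~\ref{thm:borda}]
Take an optimal policy, and any two agents with weight sequences $x$ and $y$,
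where $x_1>y_1$. By Lemma~\ref{lem:value}, an exchange does not affect the
expected utilities of the other agents. Exchange (i) therefore changes the
welfare by $p+1$ times the difference between the two sides in
Lemma~\ref{lem:ineq} for the pair $x$, $y$. Since $V(1,z)-V(1,y)=V(z)-V(y)$, the
same is true of exchange (ii) for the pair $x$, $(1,y)$. By optimality, neither
inequality is strict. As $1>x_1>y_1$, Lemma~\ref{lem:ineq} forces
$(1,y)\geq x\geq y$. That is,
\begin{equation}\label{eq:interlace}
x_1\geq y_1\geq x_2\geq y_2\geq x_3\geq\cdots .
\end{equation}
Weights decrease from turn to turn, so the two agents alternate.

Now number the agents in the order of their first turns, putting any agents
without a turn last, and let $x^i$ be the weight sequence of agent $i$. Then
\eqref{eq:interlace} holds for $x=x^i$ and $y=x^j$ whenever $i<j$ (trivially so
if neither has a turn). Hence
\[
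x^1_1\geq x^2_1\geq\cdots\geq x^n_1\geq x^1_2\geq x^2_2\geq\cdots\geq x^n_2
\geq x^1_3\geq\cdots,
\]
which says that the policy is the alternating one.
\end{proof}

\begin{example}
The policy $111222$ has $x=(\frac67,\frac56,\frac45)$,
$y=(\frac34,\frac23,\frac12)$ and Borda welfare $25.5$. Exchange (ii) gives
$(\frac67,\frac34,\frac23)$ and $(\frac56,\frac45,\frac12)$. This is the policy
$122112$, with welfare about $26.33$. Exchange (i) then gives $121212$, with
welfare about $26.40$.
\end{example}

The argument has relatives in other areas. \citet{LPP} combine a
maximum--minimum inequality with shifts in order to prove that a product of
Schur functions grows when the parts of the partitions are dealt out cyclically.
Our two exchanges follow the same pattern. Moreover, Lemma~\ref{lem:value} turns
the choice of a policy into a scheduling problem. If we read weights as success
probabilities, it is the equal-reward case of sequencing unreliable jobs on
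parallel machines \citep{ADPS}. If we read $-\log x_h$ as a processing time, it
asks us to minimize the sum of $1-e^{-C}$ over all completion times $C$.
Shortest-first rules are known to be optimal for concave objectives of this kind
\citep{Weber}, so we do not claim the cyclic rule as a new scheduling result.
None of these results is used in our proofs.

\section{Convex Scoring Functions}\label{sec:convex}

A scoring function is non-increasing and convex if the differences
$g(k)-g(k+1)$ are non-negative and do not increase with $k$. This includes all
non-increasing linear functions, as well as lexicographic scoring
$g(k)=2^{p-k}$. \citet{KNW} conjectured that alternation is optimal for convex
scoring.

\begin{theorem}\label{thm:convex}
With a non-increasing convex scoring function and full independence, the
alternating policy maximizes the expected utilitarian social welfare for every
number of agents and items.
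\end{theorem}

We need one further fact, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:convex}
With a non-increasing convex scoring function and full independence, neither
exchange (i) nor exchange (ii) decreases the welfare.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Among the policies that are optimal for $g$, choose one with the highest Borda
welfare. By Lemma~\ref{lem:convex}, any exchange leads to another policy that is
optimal for $g$, and so it cannot increase the Borda welfare. This is the only
property of an optimal policy used in the proof of Theorem~\ref{thm:borda}.
Hence the chosen policy is alternating, up to renaming the agents.
\end{proof}

Monotonicity of $g$ alone is not enough, as \citet{KNW} observed for approval
scoring.

\begin{example}
With two agents, three items and scores $(1,1,0)$, the policy $121$ has welfare
$1+1+\frac12$, whilst $112$ has welfare $1+1+\frac23$.
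\end{example}

\section{Conclusions}

For sincere agents with additive Borda utilities and full independence, the
optimality of alternation follows from a product formula and two exchanges of
turns. The number of agents plays no role, and the same exchanges work for all
non-increasing convex scoring functions. Some natural questions are not answered
by this argument. For exactly which scoring functions is alternation optimal? Is
it still optimal when three or more agents pick strategically?

\appendix

\section{Proof of Lemma~\ref{lem:convex}}\label{app}

This appendix is needed only for Theorem~\ref{thm:convex}. The idea is to
replace the weights by commuting operators.

\subsection{Technical lemmas}

The polynomials $\varphi_r(q)=q(q+1)\cdots(q+r-1)$, $r\geq 0$, form a basis of
the real polynomials. We define linear operators on this space by
\[
(D\varphi)(q)=q\bigl(\varphi(q+1)-\varphi(q)\bigr),\qquad
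T_k\varphi_r=\frac{k}{k+r}\,\varphi_r\quad(k=1,\ldots,p),
\]
and let $T_\infty$ be the identity. Since $D\varphi_r=r\varphi_r$, all these
operators commute. Evaluating on $\varphi_r$ shows that for
$k,l\in\{1,\ldots,p,\infty\}$, with $1/\infty=0$,
\begin{equation}\label{eq:diff}
T_k-T_l=\Bigl(\frac1l-\frac1k\Bigr)DT_kT_l .
\end{equation}
For $K\subseteq\{1,\ldots,p,\infty\}$ let $T_K=\prod_{k\in K}T_k$. We call $K$
\emph{proper} if it has a finite element.

\begin{lemma}\label{lem:operator}
In the setting of Lemma~\ref{lem:value}, every polynomial $\varphi$ satisfies
$\E(\varphi(Q_h))=(T_{k_1}\cdots T_{k_h}\varphi)(p+1)$. In particular, if $K$ is
proper and $\varphi\geq0$ on $\{1,\ldots,p\}$, then $(T_K\varphi)(p+1)\geq0$.
\end{lemma}

\begin{proof}
We have $\varphi_r(q)\binom{q-1}{k-1}=\varphi_r(k)\binom{q+r-1}{k+r-1}$. Summing
over $q=k,\ldots,N-1$, we see that $\varphi_r$, evaluated at the maximum of a
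uniformly random $k$-subset of $\{1,\ldots,N-1\}$, has mean
\[
\frac{\varphi_r(k)\binom{N+r-1}{k+r}}{\binom{N-1}{k}}
=\frac{k}{k+r}\,\varphi_r(N).
\]
By Lemma~\ref{lem:value},
$\E(\varphi_r(Q_h))=\varphi_r(p+1)\prod_{j\leq h}k_j/(k_j+r)$, and the first
claim follows by linearity. For the second, let $k_1>\cdots>k_h$ be the finite
elements of $K$, and note that $Q_h\in\{1,\ldots,p\}$.
\end{proof}

\begin{lemma}\label{lem:telescope}
Let $c_1,\ldots,c_s,d_1,\ldots,d_s$ be distinct elements of
$\{1,\ldots,p,\infty\}$ with $c_j>d_j$ for all $j$. Then
$T_{c_1}\cdots T_{c_s}-T_{d_1}\cdots T_{d_s}$ is a non-negative linear
combination of operators $DT_K$, where each $K$ is proper and contained in
$\{c_1,\ldots,c_s,d_1,\ldots,d_s\}$.
\end{lemma}

\begin{proof}
The difference equals
$\sum_{j=1}^s T_{c_1}\cdots T_{c_{j-1}}(T_{c_j}-T_{d_j})T_{d_{j+1}}\cdots T_{d_s}$,
which is an empty sum if $s=0$. Apply \eqref{eq:diff} to each term, noting that
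$d_j$ is finite.
\end{proof}

\subsection{The exchange argument}

The values $f(q)=g(p+1-q)$, $1\leq q\leq p$, form a non-decreasing convex
sequence. Extend it to $q=p+1$ and $q=p+2$ by repeating the last difference
(zero if $p=1$), and interpolate to make $f$ a polynomial. On
$\{1,\ldots,p+1\}$, the function $Df$ is a product of two non-negative,
non-decreasing functions. So $Df\geq0$ and $D^2f\geq0$ on $\{1,\ldots,p\}$, and
Lemma~\ref{lem:operator} gives
\begin{equation}\label{eq:positive}
(DT_Kf)(p+1)\geq0\quad\text{and}\quad(D^2T_Kf)(p+1)\geq0
\qquad\text{for all proper }K.
\end{equation}

We now describe an agent by the sequence $a=(k_1,k_2,\ldots)$, followed by
zeros. As $k\mapsto k/(k+1)$ is increasing, the exchanges act on these sequences
just as they do on weight sequences, with $\infty$ in place of the extra term
$1$. Put $T_0=0$ and
\[
F_h(a)=(T_{a_1}\cdots T_{a_h}f)(p+1),\qquad W(a)=\sum_{h\geq1}F_h(a).
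\]
By Lemma~\ref{lem:operator}, the agent's expected utility is $W(a)$. Also,
$W(\infty,a)=f(p+1)+W(a)$. For both exchanges it therefore suffices to show that
\[
\Delta_h=F_h(a\vee b)+F_h(a\wedge b)-F_h(a)-F_h(b)\geq0
\]
for every $h$, whenever $a$ and $b$ are non-increasing sequences in
$\{0,1,\ldots,p,\infty\}$ in which, taken together, no non-zero value occurs
twice.

If $a_h=b_h=0$, all four terms vanish. Otherwise we may suppose by symmetry that
$a_h>0$. Then $I=\{j\leq h:a_j>b_j\}$ and $J=\{j\leq h:a_j<b_j\}$ partition
$\{1,\ldots,h\}$. Let $A_I=\prod_{j\in I}T_{a_j}$, and define $A_J$, $B_I$ and
$B_J$ similarly. The four terms of $\Delta_h$ come from $A_IB_J$, $B_IA_J$,
$A_IA_J$ and $B_IB_J$, so
\[
\Delta_h=\bigl((A_I-B_I)(B_J-A_J)f\bigr)(p+1).
\]
Lemma~\ref{lem:telescope} applies to the factor $B_J-A_J$. If $b_h>0$, it also
applies to $A_I-B_I$. If $b_h=0$, then $h\in I$ and $B_I=0$, so this factor is
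simply $A_I$. The two factors involve disjoint sets of values. In either case
their product is a non-negative linear combination of operators $D^2T_K$ or
$DT_K$ with $K$ proper, and $\Delta_h\geq0$ by \eqref{eq:positive}. \qed

\end{document}
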